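\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fl}{\mathfrak{l}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ad}{ad}

\begin{document}
\title{Rigidity of statistical models that attain the Wasserstein--Cram\'er--Rao bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
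The Cram\'er--Rao bound is attained in exponential families, which can have any number of parameters. We show that their Wasserstein counterparts are rigid. We consider models of densities on $\R^d$ with finite second moments that are locally Lipschitz in total variation and have a continuous, nonsingular Wasserstein information matrix. If the densities are smooth and positive, and a real-analytic estimator of the full parameter attains the Wasserstein--Cram\'er--Rao bound everywhere, then there are at most $\max\{3d,\,d(d+3)/2\}$ parameters. This is sharp, and for $d\ge4$ only elliptical models reach it. Without positivity or analyticity, we classify the models with a location parameter in which a smooth estimator attains the bound. On the line, the only way to add a shape parameter to location and scale is the M\"obius family $\mu+\sigma Z/(1-\xi Z)$ of a bounded variable $Z$.

\textbf{Keywords:} Wasserstein information matrix, Wasserstein--Cram\'er--Rao inequality, location-scale-shape model, Jordan algebra
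\end{abstract}

\section{Introduction}

Exponential families have a special place in information geometry. They are the models in which an estimator attains the Cram\'er--Rao bound at every parameter value \cite{AN,Wijsman}. They are also plentiful: any sufficiently integrable statistics generate one, so parameters can be added at will.

Wasserstein geometry has a parallel theory. Li and Zhao \cite{LZ} defined Wasserstein scores and an information matrix. They proved a lower bound on the mean squared gradient of an estimator, which measures its sensitivity to noise in the data. Nishimori and Matsuda \cite{NM} related attainment of this bound in one-parameter models to the $e$-geodesics of Ay \cite{Ay}. Garc\'ia Trillos, Jaffe and Sen \cite{GJS} characterized exact attainment by a condition on the scores, and called the resulting models transport families. These criteria test a given model, but they do not say which models pass the test. Familiar examples are location-scale and elliptical models, whose scores are quadratic \cite{AM,LZ}.

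Fukushi, Nakanishi-Ohno and Matsuda \cite{FNM} enlarged the location-scale model to the family $\mu+\sigma(e^{\xi Z}-1)/\xi$, which includes the generalized extreme value and Pareto distributions. They showed that it is intrinsically flat, and left open both its statistical properties and its multivariate extension. This suggests a general question. Which parameters can be added to location and scale without losing exact efficiency, and how many?

We answer this in every dimension $d$, for models that are regular in the sense of Definition~\ref{def:reg}.
\begin{itemize}
\item A model of smooth positive densities with a real-analytic efficient statistic has at most $\max\{3d,\,d(d+3)/2\}$ parameters. The bound is attained for every $d$, and for $d\ge4$ only by elliptical models (Theorem~\ref{thm:dim}). No invariance of the model is assumed.
\item An efficient model with a location parameter is built from one linear group and four types of one-dimensional blocks (Theorem~\ref{thm:loc}). Here the supports may move, and the statistic need only be smooth. If there is also a scale parameter, only the M\"obius block survives, and it requires a bounded coordinate (Corollary~\ref{cor:lss}).
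\end{itemize}
The proofs study the Lie algebra generated by the gradients of an efficient statistic. The algebraic step draws on the classical link between graded Lie algebras of vector fields and Jordan algebras \cite{KN,Koecher}.

Section 2 fixes the setting, and Section 3 constructs efficient models. Section 4 proves the dimension bound and Section 5 the classification. The algebraic results are proved in the Appendix.

\section{Preliminaries}

\subsection{Wasserstein information matrix}

Let $\Theta\subset\R^n$ be open and connected. Let $\cS=\{P_\theta\mid\theta\in\Theta\}$ consist of distributions on $\R^d$ with densities $p(x;\theta)$ and finite second moments. We write $\cG_\theta$ for the closure of $\{\nabla F\mid F\in C_c^\infty(\R^d)\}$ in $L^2(P_\theta;\R^d)$. If $\tau$ is smooth and $\nabla\tau\in L^2(P_\theta)$, then $\nabla\tau\in\cG_\theta$, as one sees by truncating the values of $\tau$ and then cutting off.

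\begin{defi}\label{def:reg}
The model $\cS$ is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] For each $F\in C_c^\infty(\R^d)$, the mean $\E_\theta[F]$ is smooth in $\theta$. There are $v_1,\dots,v_n\in\cG_\theta$ with
\[
\partial_{\theta^i}\E_\theta[F]=\E_\theta[v_i\cdot\nabla F]\qquad\text{for all such }F,
\]
and $I^W(\theta)_{ij}=\E_\theta[v_i\cdot v_j]$ is continuous and positive definite.
\item[(R2)] The map $\theta\mapsto P_\theta$ is locally Lipschitz in total variation.
\end{itemize}
\end{defi}

The $v_i$ are the gradients of the Wasserstein score functions, and $I^W$ is the Wasserstein information matrix \cite{LZ}. We call the span of the $v_i$ the \emph{score space}. Condition (R2) holds if $p$ is smooth and $\int|\partial_{\theta^i}p|\,dx$ is locally bounded. It also allows jumps at a moving boundary.

\subsection{Wasserstein efficiency}

Let $T:\R^d\to\R^n$ be smooth, with $\nabla T_j\in L^2(P_\theta)$ for all $\theta$. Put $\dot\eta_{ij}=\E_\theta[v_i\cdot\nabla T_j]$. Under the usual conditions for differentiating an expectation, this is the Jacobian of $\eta(\theta)=\E_\theta[T]$. Projection onto the score space gives the Wasserstein--Cram\'er--Rao inequality
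\begin{equation}\label{eq:wcr}
\bigl(\E_\theta[\nabla T_j\cdot\nabla T_k]\bigr)_{jk}\succeq\dot\eta^\top I^W(\theta)^{-1}\dot\eta .
\end{equation}

\begin{defi}
The statistic $T$ is \emph{efficient} if, for every $\theta$, the matrix $\dot\eta$ is invertible and equality holds in \eqref{eq:wcr}. Equivalently, $\nabla T_1,\dots,\nabla T_n$ is a basis of the score space at every $\theta$. A model is efficient if it has such a statistic.
\end{defi}

The sample size plays no role here. For $N$ observations the score fields are $(v_i(x_1),\dots,v_i(x_N))$, so the sample mean of an efficient $T$ is efficient. Conversely, let $U(x_1,\dots,x_N)$ be efficient. On the support of $P_\theta^{\otimes N}$, the gradient $\nabla_{x_k}U$ then depends only on $x_k$, and so $T(x)=U(x,\dots,x)$ is efficient.

We write $\cT$ for the span of $1,T_1,\dots,T_n$. Vector fields act on functions by $XF=X\cdot\nabla F$, so that $[X,Y]=(DY)X-(DX)Y$.

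\section{Standard models}

A \emph{Lie triple system} is a linear space $\cA$ of symmetric matrices with $[[\cA,\cA],\cA]\subset\cA$. Let $G$ and $K$ be the connected matrix groups with Lie algebras $\cA\oplus[\cA,\cA]$ and $[\cA,\cA]$. We use the following facts \cite{Mostow}. The group $G$ equals $\exp(\cA)K$. The set $\exp\cA$ is invariant under $M\mapsto gMg^\top$ for $g\in G$. Every positive definite matrix has a unique nearest point in $\exp\cA$ for the affine-invariant metric.

\begin{defi}\label{def:std}
Take orthonormal coordinates $x=(x_1,\dots,x_k,y)$, where $0\le k\le d$, and a Lie triple system $\cA$ acting on $y$. For each $i\le k$, let $\cT_i$ be the span of one of the lists
\begin{equation}\label{eq:list}
(t,t^2,t^3),\qquad(t,e^{ct}),\qquad(t,e^{ct},e^{-ct}),\qquad(t,\cos ct,\sin ct),
\end{equation}
where $c=c_i\neq0$ is real. The functions
\[
a+\sum_{i=1}^k\tau_i(x_i)+b\cdot y+y^\top Ay\qquad(a\in\R,\ \tau_i\in\cT_i,\ b\in\R^{d-k},\ A\in\cA)
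\]
form a \emph{standard space} $\cT$. A distribution $P$ with a density and finite second moments is \emph{admissible} for $\cT$ if
\begin{itemize}
\item[(a)] $\tau'(x_i)$ is bounded on the support of $P$, for all $i\le k$ and $\tau\in\cT_i$;
\item[(b)] some map $y\mapsto e^Ay+b$ with $A\in\cA$ sends $P$ to a $K$-invariant distribution.
\end{itemize}
\end{defi}

The fields $\tau'(t)\partial_t$ with $\tau\in\cT_i$ form a Lie algebra. Their flows are M\"obius maps in the variable $t$, $e^{-ct}$ or $\tan(ct/2)$. Under (a), these flows exist on the support for small times and keep (a) valid with uniform bounds.

Choose a basis $X_1,\dots,X_n$ of $\nabla\cT$ that starts with the $d$ coordinate fields, and let $\varphi^i_t$ be the flow of $X_i$. The \emph{standard model} through $P$ is
\[
P_\theta=(g_\theta)_\#P,\qquad g_\theta=\varphi^1_{\theta^1}\circ\dots\circ\varphi^n_{\theta^n},
\]
where $\theta^1,\dots,\theta^d$ are arbitrary and the other coordinates are small.

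\begin{prop}\label{prop:std}
A standard model satisfies \emph{(R1)}, and any basis of $\cT$ modulo constants is an efficient statistic.
\end{prop}

\begin{proof}
The Lie algebra $\fg=\nabla\cT\oplus[\cA,\cA]$ is contained in $L^2(P_\theta)$. By (b), $P_\theta$ is preserved by a subalgebra $\fk_\theta$ that is conjugate to $[\cA,\cA]$ and depends smoothly on $\theta$. This subalgebra is orthogonal to $\cG_\theta\supset\nabla\cT$. Hence $\fg=\nabla\cT\oplus\fk_\theta$, by a dimension count.

The velocities $Y_i=(\partial_{\theta^i}g_\theta)\circ g_\theta^{-1}$ lie in $\fg$, and $\partial_{\theta^i}\E_\theta[F]=\E_\theta[Y_iF]$. Thus $v_i$ is the component of $Y_i$ in $\nabla\cT$. At $\theta=0$ we have $v_i=X_i$. So the $v_i$ form a basis of $\nabla\cT$ for small $\theta$, and translations do not affect this.
\end{proof}

\begin{ex}[Elliptical and group models]\label{ex:ell}
Let $k=0$. If $\cA$ contains all symmetric matrices, we obtain the elliptical location-scatter models, with $n=d(d+3)/2$. The choice $\cA=\{A\otimes I+I\otimes B\}$ gives Kronecker scatter matrices. For Gaussian $P$, these are Gaussian group models in the sense of \cite{AKRS}, with a free mean.
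\end{ex}

\begin{ex}[Periodic deformations]\label{ex:trig}
Let $k=d$, let $T=(x_i,\cos x_i,\sin x_i)_{i\le d}$, and let $P$ be Gaussian. The flows have periodic displacement, so the densities are smooth and positive and (R2) holds. Here $n=3d$.
\end{ex}

\begin{ex}[M\"obius location-scale-shape model]\label{ex:mob}
Let $Z$ be a bounded random vector with any density. For small $\xi_i$, consider the laws of
\[
\Bigl(\mu_i+\frac{\sigma_iZ_i}{1-\xi_iZ_i}\Bigr)_{i\le d}.
\]
The first three sample moments of the coordinates are efficient. (For M\"obius families in likelihood theory, see \cite{McC}.)

Write the $i$th coordinate as $\alpha_i+\beta_iW_i(\xi_i)$, where $W_i$ has mean $0$ and variance $1$. The Wasserstein metric is then $\sum_i\bigl(d\alpha_i^2+d\beta_i^2+\beta_i^2\,\E[W_i'(\xi_i)^2]\,d\xi_i^2\bigr)$. Each summand is a warped product of the kind shown to be flat in \cite{FNM}.
\end{ex}

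\section{The number of parameters of an efficient model}

From now on, $\cS$ is regular and $T$ is efficient. Let $\fg$ be the Lie algebra of vector fields generated by $\nabla\cT$. We do not assume that $\fg$ has finite dimension.

\begin{lem}\label{lem:lie}
\begin{itemize}
\item[(i)] There is a homomorphism $X\mapsto\hat X$ from $\fg$ to the smooth vector fields on $\Theta$ such that
\begin{equation}\label{eq:hat}
\hat X\,\E_\theta[F]=\E_\theta[XF]\qquad(F\in C_c^\infty(\R^d)).
\end{equation}
With $\fk_\theta=\{X\in\fg\mid\hat X(\theta)=0\}$, we have $\fg=\nabla\cT\oplus\fk_\theta$.
\item[(ii)] Let $X\in\nabla\cT$ or $X\in\fk_\theta\cap L^1(P_\theta)$. Let $\theta_t$ be the integral curve of $\hat X$ from $\theta$. As long as $\theta_t$ exists, the flow $\varphi_t$ of $X$ exists from $P_\theta$-almost every point, and $P_{\theta_t}=(\varphi_t)_\#P_\theta$.
\item[(iii)] The image $\hat\fg$ has finite dimension. For each $\theta$, it has an inner product for which $\ad\hat X$ is skew-symmetric whenever $X\in\fk_\theta$.
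\end{itemize}
\end{lem}

\begin{proof}
(i) The $v_i$ are independent elements of $\cG_\theta$. Hence the means of $n$ suitable test functions form local coordinates on $\Theta$. Write $\nabla T_j=\sum_ic_{ji}(\theta)v_i$. Then \eqref{eq:hat} holds for $X_j=\nabla T_j$ and $\hat X_j=\sum_ic_{ji}\partial_{\theta^i}$. In the coordinates just described, \eqref{eq:hat} shows that $\hat X$ is unique and smooth. Applying \eqref{eq:hat} twice shows that it passes to brackets. The splitting holds because $\hat X_1,\dots,\hat X_n$ is a frame.

(ii) By \eqref{eq:hat}, the curve $P_{\theta_t}$ solves the continuity equation with velocity $X$. Moreover, $\E_{\theta_t}|X|$ is locally bounded in $t$; for $X\in\nabla\cT$ this uses the continuity of $I^W$. A narrowly continuous solution with a locally Lipschitz, integrable velocity is transported by the flow, which exists almost everywhere \cite[Proposition 8.1.8]{AGS}.

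(iii) The map $\varphi_t$ is injective. So by (ii), the local flows of the $\hat X_j$ preserve the total variation distance $\|P_\theta-P_{\theta'}\|$. Their compositions act transitively on $\Theta$, which is connected.

Fix $\theta_0$. By (R2) and the coordinates in (i), $\|P_\theta-P_{\theta_0}\|$ is comparable to $|\theta-\theta_0|$ near $\theta_0$. The derivatives at $\theta_0$ of the compositions that fix $\theta_0$ therefore form a bounded group. Such a group preserves an inner product. Transporting this inner product by the compositions gives a well-defined invariant Riemannian metric on $\Theta$. The metric is smooth, because composing the $n$ flows gives a chart around any point.

Thus $\hat\fg$ consists of Killing fields. A Killing field is determined by its value and covariant derivative at $\theta$, so $\dim\hat\fg<\infty$. The sum of the squared norms of these two data is the required inner product.
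\end{proof}

We need two algebraic results, both proved in the Appendix. A \emph{Euclidean Jordan algebra} is a Euclidean space with a commutative unital product $\circ$ such that the operators $L_u=u\circ(\cdot)$ are symmetric and $[L_u,L_{u^2}]=0$. It is an orthogonal sum of simple ideals. Each element has a spectral decomposition $u=\sum_i\lambda_ic_i$ into orthogonal primitive idempotents. In a simple algebra the number of terms is fixed, and it equals one only in dimension one \cite[Chapters III--IV]{FK}.

\begin{lem}\label{lem:killing}
Let $\fl=\bigoplus_{m\ge0}\fl^m$ be a finite-dimensional Lie algebra of polynomial vector fields on $\R^d$, graded by degree. Suppose that $\fl^0=\R^d$ and that $\fl^1$ is closed under transposition. Then $\fl^m=0$ for $m\ge3$, and $\dim\fl^2\le d$.
\end{lem}

\begin{prop}\label{prop:alg}
For $m\ge1$, let $\cF_m$ be a space of forms of degree $m$ on $\R^d$. Suppose that $\cF_1$ contains all linear forms, that $\partial_i\cF_{m+1}\subset\cF_m$, and that $\bigoplus_{m\ge2}\nabla\cF_m$ generates a finite-dimensional Lie algebra.

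Then $\cF_m=0$ for $m\ge4$. Moreover, there is an orthogonal splitting $\R^d=J\oplus V$, written $x=(u,z)$, in which $J$ is a Euclidean Jordan algebra (possibly zero) with simple ideals $J_a$, and:
\begin{itemize}
\item[(i)] $(u^2,0)\in\nabla\cF_3$, and every element of $\nabla\cF_3$ is a linear combination of the fields $(u_a^2,0)$, where $u_a$ is the component of $u$ in $J_a$;
\item[(ii)] $\nabla\cF_2=\{(c\circ u,Az)\mid c\in J,\ A\in\cA\}$ for some space $\cA$ of symmetric operators on $V$.
\end{itemize}
\end{prop}

\begin{thm}\label{thm:dim}
Let $\cS$ be a regular model whose density is positive and smooth on $\R^d\times\Theta$. Suppose that $\cS$ has a real-analytic efficient statistic. Then
\[
n\le\max\Bigl\{3d,\ \frac{d(d+3)}2\Bigr\}.
\]
If $d\ge4$ and equality holds, then $\cT$ consists of all polynomials of degree at most two, and all $P_\theta$ are affine images of one spherically symmetric distribution.
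\end{thm}

\begin{rem}
The Gaussian family and Example~\ref{ex:trig} show that the bound is sharp for every $d$. If $p$ is real-analytic, then so is $T$, by elliptic regularity. Some assumption of this kind is needed. The gradient flows of $n$ bump functions with disjoint supports commute, and they generate an efficient model for any $n$.
\end{rem}

\begin{proof}
\emph{Step 1: level sets of the likelihood ratios.}
Put $\ell_\theta=\log p(\cdot;\theta)$, fix $\theta_0$, and write $p=p(\cdot;\theta_0)$. For $X\in\fg$, equation \eqref{eq:hat} becomes
\begin{equation}\label{eq:ell}
\hat X\ell_\theta+X\ell_\theta+\dv X=0 .
\end{equation}
Let $r$ be the largest number of functions $\ell_\theta-\ell_{\theta_0}$ whose gradients are independent at some point. Let $S=(S_1,\dots,S_r)$ be such a list, and let $U$ be the open set on which $S$ has rank $r$.

Call a smooth function \emph{basic} if, locally on $U$, it is a function of $S$. By maximality of $r$, every $\ell_\theta-\ell_{\theta_0}$ is basic, and so are its derivatives in $\theta$. By \eqref{eq:ell}, the functions $XS_i$ and $\dv(pX)/p$ are basic and depend only on $\hat X$.

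For $m\ge1$, let $\cT^m(x)$ be the space of $\tau\in\cT$ whose derivatives of orders $1,\dots,m-1$ vanish at $x$. The coarea formula disintegrates $p\,dx$ on $U$ into measures $\nu$ with smooth positive densities on the level sets of $S$. Call $x_0\in U$ \emph{good} if
\begin{itemize}
\item $S(x_0)$ is a regular value of $S:\R^d\to\R^r$;
\item $1+\sum_j|\nabla T_j|$ is $\nu$-integrable on the level set through $x_0$;
\item for each $m$, the dimension of $\cT^m(x)$ is constant near $x_0$.
\end{itemize}
Almost every point of $U$ is good. The three conditions follow from Sard's theorem, Fubini's theorem and analyticity, respectively.

Fix a good point and take it as the origin. Let $\Lambda$ be the connected component of its level set that contains it. This is a closed submanifold of $\R^d$ contained in $U$.

\emph{Step 2: if $\tau\in\cT$ and $X=\nabla\tau$ vanishes at $0$, then $X$ vanishes on $\Lambda$.}
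The basic functions $XS_i$ are constant on $\Lambda$, hence zero. So $X$ is tangent to $\Lambda$. In local coordinates $(s,w)$ with $s=S$, we can write $X=a(s)\partial_s+b(s,w)\partial_w$ with $a=0$ on $\Lambda$. On $\Lambda$ we then have
\[
\dv(pX)/p=\dv_sa+\dv_\nu X .
\]
Therefore $\dv_\nu X$ is a constant $\kappa$.

Let $\chi_R$ be cutoff functions increasing to $1$ with $|\nabla\chi_R|=O(1/R)$. For a bounded smooth function $\psi$, the divergence theorem gives
\[
\int_\Lambda\chi_R\,(\kappa\psi+X\psi)\,d\nu=-\int_\Lambda\psi\,X\chi_R\,d\nu\longrightarrow0 .
\]
The choice $\psi=1$ gives $\kappa=0$. The choice $\psi=\arctan\tau$ then gives $\int_\Lambda|X|^2(1+\tau^2)^{-1}d\nu=0$.

\emph{Step 3: the bound.}
Let $\cF_m$ be the space of Taylor terms of degree $m$ of the elements of $\cT^m(0)$. By analyticity, $n=\sum_{m\ge1}\dim\cF_m$.

We first check that $\partial_e\cF_{m+1}\subset\cF_m$ for every vector $e$. Let $\tau\in\cT^{m+1}(0)$. Since the origin is good, $\tau$ extends to a smooth family $\tau_t\in\cT^{m+1}(te)$. Differentiating $D^i\tau_t(te)=0$ at $t=0$ gives $D^i\dot\tau_0(0)=-D^i\partial_e\tau(0)$ for $1\le i\le m$. So $-\dot\tau_0$ lies in $\cT^m(0)$ and has the required Taylor term.

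Next let $E$ be the tangent space of $\Lambda$ at $0$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. After an affine change of $S$, we may assume that $S$ takes values in $E^\perp$ and that $S(x)=\Pi x+O(|x|^2)$. Each $X\in\fg$ projects to a germ of a vector field $\bar X$ on $E^\perp$, defined by $(DS)X=\bar X\circ S$. The homomorphism $X\mapsto\bar X$ factors through $\hat\fg$. By Lemma~\ref{lem:lie}(iii), the lowest-order Taylor terms of the fields $\bar X$ span a finite-dimensional Lie algebra $\fl$.

Let $X=\nabla\tau$, where $\tau\in\cT^m(0)$ has Taylor term $q\in\cF_m$ and $m\ge2$. Comparing lowest-order terms in $(DS)X=\bar X\circ S$ gives $\Pi\nabla q(x)=\Pi\nabla q(\Pi x)$. Hence $q(s+w)=q(s)+q(w)$ for $s\in E^\perp$ and $w\in E$. By Step 2, $\nabla q$ vanishes on $E$. Thus
\begin{equation}\label{eq:proj}
q=q\circ\Pi\qquad\text{and}\qquad\nabla q\in\fl .
\end{equation}
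Proposition~\ref{prop:alg} now applies, after enlarging $\cF_1$ if necessary. With $j=\dim J$, it gives
\[
n\le d+2j+\tfrac12(d-j)(d-j+1).
\]
The right side is convex in $j$. It equals $d(d+3)/2$ at $j=0$ and $3d$ at $j=d$. This proves the bound.

\emph{Step 4: equality forces $T$ to be quadratic.}
Let $d\ge4$ and $n=d(d+3)/2$. Then at every good point $j=0$, and $\cF_1$ and $\cF_2$ contain all forms of their degrees. By \eqref{eq:proj}, $E=0$. So $\fl$ is the algebra of lowest-order terms of $\fg$ itself, and $\fl^0=\R^d$, $\fl^1=\mathfrak{gl}_d$.

Under $\mathfrak{gl}_d$, the quadratic vector fields split into two irreducible modules. One consists of the fields $(\beta\cdot x)x$. The other consists of the divergence-free fields, and has dimension greater than $d$. By Lemma~\ref{lem:killing}, $\fl^2$ lies in the first.

For each symmetric $A$, there is a unique field $X_A=Ax+\nabla q_A+O(|x|^3)$ in $\nabla\cT$, where $q_A$ is a cubic form. Put $H(x)=D^2q_I(x)$. The bracket $[X_I,X_A]$ has no terms of degree below two, so its quadratic term lies in $\fl^2$:
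\begin{equation}\label{eq:quad}
\nabla q_A+A\nabla q_I-H(x)Ax=(\beta_A\cdot x)x .
\end{equation}
The antisymmetric part of the Jacobian of \eqref{eq:quad} is
\begin{equation}\label{eq:curl}
AH(x)-H(x)A=\tfrac12(x\beta_A^\top-\beta_Ax^\top).
\end{equation}
Take $A=aa^\top$, and take independent vectors $y,z$ orthogonal to $x$. Then \eqref{eq:curl} gives
\[
(a\cdot y)(a\cdot H(x)z)=(a\cdot z)(a\cdot H(x)y)\qquad\text{for all }a .
\]
By unique factorization in $a$, the vector $H(x)z$ is a multiple of $z$. So $H(x)$ preserves $x^\perp$, and $2\nabla q_I(x)=H(x)x$ is a multiple of $x$. The odd function $q_I$ is therefore constant on spheres, and vanishes. Now \eqref{eq:curl} gives $\beta_A=0$, and \eqref{eq:quad} gives $q_A=0$.

Thus, at every good point $x$, $\nabla\tau(x)=0$ implies $D^3\tau(x)=0$. By continuity, near the origin we have
\[
D^3\tau(x)=C_x(\nabla\tau(x))\qquad(\tau\in\cT)
\]
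for a smooth family of linear maps $C_x$. Differentiate this at $0$ for $\nabla\tau=X_{aa^\top}$. We find that $C_0(a)\otimes a=D^4\tau(0)$ is a symmetric tensor, so $C_0(a)$ is a multiple of $a^{\otimes3}$. For independent $a,b$, the tensors $a^{\otimes3}$, $b^{\otimes3}$ and $(a+b)^{\otimes3}$ are independent. Linearity therefore forces $C_0=0$. Hence $D^3\tau$ vanishes at all good points, and so everywhere. By dimension, $\cT$ consists of all polynomials of degree at most two.

\emph{Step 5: the model is elliptical.}
Now $\fg$ consists of all affine fields. By Lemma~\ref{lem:lie}(ii), every $P_\theta$ is an affine image of $P_{\theta_0}$. The algebra $\fk_{\theta_0}$ has dimension $d^2+d-n=d(d-1)/2$, and its flows preserve $P_{\theta_0}$. Normalize $P_{\theta_0}$ by an affine map to have mean zero and identity covariance. Then $\fk_{\theta_0}$ becomes a subalgebra of $\mathfrak{so}_d$ of full dimension, so the normalized distribution is spherically symmetric.
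\end{proof}

\section{Efficient location models and location-scale-shape models}

We say that $\cS$ \emph{has a location parameter} if $\Theta=\R^d\times\Xi$ and $P_{(\mu,\xi)}$ is the translate of $P_{(0,\xi)}$ by $\mu$. No form is imposed on the dependence on $\xi$.

\begin{thm}\label{thm:loc}
Let $\cS$ be a regular model with a location parameter, and let $T$ be an efficient statistic. Then $\cT$ is a standard space, and every $P_\theta$ is admissible for it. Near each $\theta$, the model $\cS$ is a reparametrization of the standard model through $P_\theta$.
\end{thm}

\begin{rem}
Proposition~\ref{prop:std} is the converse. The theorem fails for discrete distributions. For the uniform distributions on $m$ movable points of the line, the statistic $(x,x^2,\dots,x^m)$ attains the bound.
\end{rem}

\begin{proof}
\emph{Step 1: $\cT$ is translation invariant and $\fg$ has finite dimension.}
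Suppose that $\tau$ is smooth and that $\nabla\tau$ lies in the score space at every $\theta$. Then $\nabla\tau=\sum_ja_j(\theta)\nabla T_j$ on the support of $P_\theta$. The Gram matrix of the $\nabla T_j$ under $P_\theta$, restricted to a large ball, is positive definite. By (R2), this remains true for the density $\min\{p(\cdot;\theta),p(\cdot;\theta')\}$ when $\theta'$ is near $\theta$. So $a(\theta')=a(\theta)$, and $a$ is constant. The supports cover $\R^d$, and hence $\tau\in\cT$.

This argument applies to the linear functions, whose gradients are the location scores. It also applies to translates of the $T_j$, because translations permute the score spaces. Thus $\cT$ contains the affine functions and is translation invariant. Its complexification is therefore a direct sum of generalized eigenspaces of the partial derivatives. Each of these consists of polynomial multiples of one exponential $e_\lambda=e^{\lambda\cdot x}$, with $\lambda\in\C^d$, and contains $e_\lambda$. We call these $\lambda$ the \emph{exponents}.

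If $\hat X=0$, then by \eqref{eq:hat} the compactly supported function $XF$ has mean zero under every translate of $P_\theta$. Its Fourier transform is entire and vanishes near the origin, so $XF=0$. Hence $X=0$. So $\fg\cong\hat\fg$, which has finite dimension.

We also record that, for any $\theta$,
\begin{equation}\label{eq:sat}
\text{every gradient field in }\fg\cap L^2(P_\theta)\text{ belongs to }\nabla\cT .
\end{equation}
Indeed, the component of such a field in $\fk_\theta$ lies in $\cG_\theta$, and is orthogonal to $\cG_\theta$ by \eqref{eq:hat}. It vanishes $P_\theta$-almost everywhere, and hence everywhere by analyticity.

\emph{Step 2: the nonzero exponents.}
We extend the dot product bilinearly to $\C^d$. Then
\[
[a\,e_\lambda,\,b\,e_\kappa]=\bigl((a\cdot\kappa)b-(b\cdot\lambda)a\bigr)e_{\lambda+\kappa}.
\]
Only finitely many exponentials occur in $\fg_\C$. Iterating the bracket, and computing modulo $a$, gives the following rule.
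\begin{quote}
If $a\,e_\lambda$ and $b\,e_\kappa$ lie in $\fg_\C$, with $\lambda\ne0$ and $a,b$ independent, then $a\cdot(\kappa+m\lambda)=0$ for some integer $m\ge0$.
\end{quote}

Suppose that $\lambda$ and $\kappa$ are independent exponents with $\gamma=\lambda\cdot\kappa\ne0$. The rule, applied to $\lambda e_\lambda$ and $\kappa e_\kappa$ in both orders, gives $\lambda\cdot\lambda=-\gamma/m$ and $\kappa\cdot\kappa=-\gamma/m'$ with integers $m,m'\ge1$. We may assume $m\le m'$. The bracket of these two fields is $\gamma(\kappa-\lambda)e_{\lambda+\kappa}$. For every $r\ge0$,
\[
(\kappa-\lambda)\cdot\bigl(\lambda+r(\lambda+\kappa)\bigr)=\gamma\Bigl(1+\frac1m+r\Bigl(\frac1m-\frac1{m'}\Bigr)\Bigr)\ne0 .
\]
This contradicts the rule for that bracket and $\lambda e_\lambda$. So independent exponents are orthogonal.

If $\lambda\neq0$ is an exponent, so is $\bar\lambda$, and $\lambda\cdot\bar\lambda>0$. Hence $\lambda$ is a complex multiple of a real vector. The nonzero exponents therefore lie on the complexifications of mutually orthogonal real lines.

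Let $t$ be the coordinate on one of these lines, let $w$ denote the other coordinates, and let $e^{ct}\in\cT_\C$ with $c\neq0$. For $X=e^{ct}\partial_t$, the operator $\ad X$ shifts exponents, so it is nilpotent on $\fg_\C$. Write
\[
\nabla\tau=(e^{-ct}\partial_t\tau)X+\nabla_w\tau\cdot\partial_w .
\]
On the coefficients in this frame, $\ad X$ acts as $X$. Hence, for every $\tau\in\cT_\C$,
\begin{equation}\label{eq:nil}
e^{-ct}\partial_t\tau\ \text{ and }\ \nabla_w\tau\ \text{ are polynomials in }e^{-ct}\text{ for fixed }w .
\end{equation}
We apply \eqref{eq:nil} three times.
\begin{itemize}
\item For $\tau=e^{c't}$ with $c'\ne0$, it gives $c'/c\in\{1,-1,-2,\dots\}$. By symmetry, $c'=\pm c$. In particular $\bar c=\pm c$, so $c$ is real or purely imaginary.
\item For $\tau=q(t,w)e^{ct}$ with $q$ a polynomial, it shows that $q$ is constant.
\item For $\tau$ with exponent orthogonal to the line, it shows that $\partial_t\tau$ and $\nabla_w\tau$ do not depend on $t$. So $\tau$ is a multiple of $t$ plus a function of $w$.
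\end{itemize}
Thus each line splits off, and carries one of the last three lists in \eqref{eq:list}. By Lemma~\ref{lem:lie}(ii), flows exist almost everywhere for small times of both signs. For real $c$, the flow of $X$ translates the positive quantity $e^{-ct}$ at constant speed. So $e^{ct}$ is bounded on each support, and (a) holds for these lines.

\emph{Step 3: the polynomial part.}
What remains is a translation-invariant space $\cT'$ of polynomials on the orthogonal complement of the lines. Let $\cF_m$ be the space of its top-degree forms of degree $m$. The top-degree parts of the polynomial fields in $\fg$ span a finite-dimensional Lie algebra $\fl$. So Proposition~\ref{prop:alg} applies, and gives coordinates $(u,z)\in J\oplus V$. Since $\cT'$ contains the affine functions, it contains $\cF_2$. In particular $(u,0)\in\fg$.

Some element of $\nabla\cT'$ has the form
\[
(u^2+A_1u+Bz,\ B^\top u+A_2z).
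\]
Its components in the eigenspaces of $\ad(u,0)$ also lie in $\fg$. They are $(u^2,B^\top u)$, $(A_1u,A_2z)$ and $(Bz,0)$. Put $w=Bz$. Then $\fl$ contains $(u^2,0)$ and $(w,0)$. Taking brackets, it contains $(u\circ w,0)$, and then $(w^m,0)$ for all $m\ge1$. Since $\dim\fl<\infty$ and $J$ has no nonzero nilpotent elements, $B=0$.

So $(u^2,0)$ lies in $\fg$. It differs from an element of $\nabla\cT$ by a linear field, so it is square integrable. By \eqref{eq:sat}, it lies in $\nabla\cT$. Its flow acts on the eigenvalues of $u$ by $\dot\lambda_i=\lambda_i^2$. By Lemma~\ref{lem:lie}(ii), applied in both time directions, $u$ is bounded on the support of each $P_\theta$.

The gradient fields $(u_a^2,0)=[(u_a,0),(u^2,0)]$ now lie in $\nabla\cT$ by \eqref{eq:sat}. Hence $\cT'=\R\oplus\cF_1\oplus\cF_2\oplus\cF_3$. It follows that $\fg\subset L^2(P_\theta)$. Applying \eqref{eq:sat} to triple brackets shows that $\cA$ is a Lie triple system.

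\emph{Step 4: every simple ideal $J_a$ is a line.}
Put $j=\dim J_a$, write $u$ for the variable in $J_a$ and $e$ for its unit, and put $U_u=2L_u^2-L_{u^2}$. We use the following facts from \cite[Chapter X]{FK}. Let $\Omega$ be the open cone of squares.
\begin{itemize}
\item The tube $J_a+i\Omega$ is a symmetric space of noncompact type, and its real affine automorphisms act transitively.
\item The Lie algebra $\mathfrak c$ of its automorphism group consists of the fields $b+(L_{b'}+\delta)u+U_uc$. Here $b,b',c\in J_a$, and $\delta$ is a derivation, that is, a sum of commutators of multiplication operators.
\item The stabilizer of $ie$ is $\mathfrak u=\{c+\delta u+U_uc\}$. It has codimension $2j$ in $\mathfrak c$.
\end{itemize}

Taking the $J_a$-component is a homomorphism $\pi:\fg\to\mathfrak c$. It is onto, because $[L_cu,u^2]=U_uc$. The space $\pi(\nabla\cT)$ has dimension $2j+1$, so $\pi(\fk_\theta)$ has codimension at most $2j+1$. By Lemma~\ref{lem:lie}(iii), $\pi(\fk_\theta)$ generates a relatively compact group of automorphisms. By Cartan's fixed point theorem, this group fixes a point of the tube. After a real affine change of $u$, we may therefore assume that $\pi(\fk_\theta)$ is a subspace of $\mathfrak u$ of codimension at most one.

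Let $C$ be the support of the law of $u$ under $P_\theta$. It is compact by Step 3. By Lemma~\ref{lem:lie}(ii) and continuity, the trajectories of $\pi(\fk_\theta)$ that start in $C$ stay in $C$.

Suppose that $j>1$, and take a point $\sum_i\lambda_ic_i$ of $C$. Its spectral decomposition has at least two terms. By the codimension bound, $c+U_uc$ lies in $\pi(\fk_\theta)$ for some nonzero $c=\alpha_1c_1+\alpha_2c_2$. Along the trajectory of this field, the $c_i$ stay fixed and
\[
\dot\lambda_i=\alpha_i(1+\lambda_i^2)\qquad(i=1,2).
\]
The trajectory blows up in finite time, which is a contradiction.

So $J$ is an orthogonal sum of lines. Each carries the first list in \eqref{eq:list} and satisfies (a). Hence $\cT$ is standard.

\emph{Step 5: condition (b).}
In the coordinates of Definition~\ref{def:std}, we have $\fg=\nabla\cT\oplus[\cA,\cA]$. So $\dim\fk_\theta=\dim[\cA,\cA]$. Let $b$ and $\Sigma$ be the mean and covariance of $y$ under $P_\theta$.

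Each $X\in\fk_\theta$ is orthogonal to $\cG_\theta$. Its $x_i$-components are themselves gradient fields, so they vanish. Orthogonality to the gradients of quadratic polynomials then gives
\[
X=B(y-b),\qquad B\in\cA\oplus[\cA,\cA],\qquad B\Sigma+\Sigma B^\top=0 .
\]
The isometries $M\mapsto e^{tB}Me^{tB^\top}$ fix $\Sigma$ and preserve $\exp\cA$. They therefore fix the point $e^{2A}\in\exp\cA$ nearest to $\Sigma$. So $e^{-A}Be^A$ is antisymmetric, and lies in $[\cA,\cA]$. By dimension, every element of $[\cA,\cA]$ arises in this way. By Lemma~\ref{lem:lie}(ii), the map $y\mapsto e^{-A}(y-b)$ sends $P_\theta$ to a $K$-invariant distribution.

Finally, composing the flows of $\hat X_1,\dots,\hat X_n$ gives a chart around $\theta$. In this chart $\cS$ is the standard model through $P_\theta$, again by Lemma~\ref{lem:lie}(ii).
\end{proof}

\begin{cor}\label{cor:lss}
Let $\cS$ be a regular efficient model that consists of the laws of $\mu+\sigma Z_\xi$, where $\mu\in\R^d$, $\sigma>0$ and $\xi$ is a shape parameter of any dimension. Then, in suitable orthonormal coordinates, there is a random vector $(Z_1,\dots,Z_k,Z')$ such that every member of $\cS$ is the law of
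\[
\Bigl(\mu_1+\frac{\sigma_1Z_1}{1-\xi_1Z_1},\ \dots,\ \mu_k+\frac{\sigma_kZ_k}{1-\xi_kZ_k},\ \mu'+e^AZ'\Bigr),\qquad A\in\cA .
\]
Here $\cA$ is a Lie triple system, the $Z_i$ are bounded, $\sigma_i>0$ and $1-\xi_iZ_i>0$. The joint law is invariant under $K$ acting on $Z'$.

In particular, if some member has no bounded one-dimensional projection, then all members are affine images of one another.
\end{cor}

\begin{proof}
Dilations permute the score spaces. By the argument in Step 1 above, $\cT$ is dilation invariant. So only the first list in \eqref{eq:list} can occur.

Take for $(Z_1,\dots,Z_k,Z')$ a centered member of $\cS$, normalized as in (b). Any two members are joined by finitely many flows, each acting on a single block. On $y$, these compose to an affine map whose linear part lies in $G=\exp(\cA)K$. On $x_i$, they compose to an increasing M\"obius map with no pole inside the convex hull of the support of $Z_i$. That interval contains $0$ in its interior, so the map has the stated form.
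\end{proof}

\begin{cor}\label{cor:gev}
Let $Z$ have a density on $\R$, and let $\xi\ne0$. No model as in Corollary~\ref{cor:lss} contains the laws of both $Z$ and $(e^{\xi Z}-1)/\xi$. In particular, the generalized extreme value and generalized Pareto families are not contained in any such model, however many shape parameters are added.
\end{cor}

\begin{proof}
By Corollary~\ref{cor:lss}, the increasing transport map between two members is a M\"obius map. The function $(e^{\xi z}-1)/\xi$ does not agree with a M\"obius map on any set of positive measure.
\end{proof}

\section{Discussion}

Classical and Wasserstein efficiency differ for a simple reason. Exponential tilts commute, so any statistics can be combined in one exponential family. Gradient flows need not commute, and an efficient model must be closed under all their brackets. Theorems~\ref{thm:dim} and~\ref{thm:loc} measure the cost of this requirement.

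At $\xi=0$, the shape score of the model in \cite{FNM} is a cubic polynomial. For a bounded generator, that model is therefore tangent there to the M\"obius model. Example~\ref{ex:mob} is a multivariate location-scale-shape model that is both flat and efficient, with an arbitrary copula. Corollary~\ref{cor:lss} shows that bounded margins cannot be avoided: in a regular efficient model with location and scale, an unbounded coordinate admits no nonlinear shape parameter.

Several questions remain open. Without a location parameter, we have bounded the dimension but have not listed all efficient models, nor the extremal ones for $d\le3$. Our results concern exact attainment of the bound, and they place no restriction on asymptotic efficiency.

\appendix
\section{Proofs of Lemma~\ref{lem:killing} and Proposition~\ref{prop:alg}}

\begin{proof}[Proof of Lemma~\ref{lem:killing}]
Let $\mathcal B$ be the Killing form of $\fl$. Since $[\fl^m,\fl^{m'}]\subset\fl^{m+m'-1}$, we have $\mathcal B(\fl^m,\fl^{m'})=0$ unless $m+m'=2$. So the null space $\mathfrak n$ of $\mathcal B$ is a graded ideal, and it contains $\fl^m$ for all $m\ge3$.

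Regard homogeneous fields as tensors, with the Euclidean inner product. For $A\in\fl^1$, the operator $\ad A^\top$ is then the adjoint of $\ad A$, and both preserve $\fl$. Hence $\mathcal B(A,A^\top)$ is the squared Hilbert--Schmidt norm of $\ad A$ on $\fl$. It is positive for $A\ne0$, because $\fl^0=\R^d$. So $\mathfrak n^1=0$.

Partial derivatives map $\mathfrak n^{m+1}$ into $\mathfrak n^m$. Hence $\mathfrak n^m=0$ for all $m\ge1$. Thus $\fl^m=0$ for $m\ge3$, and $\mathcal B$ embeds $\fl^2$ in the dual of $\fl^0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
Let $\fl_+$ be the Lie algebra generated by $\bigoplus_{m\ge2}\nabla\cF_m$. By the Jacobi identity and closure under derivatives, $\fl=\R^d\oplus\fl_+$ is a Lie algebra. Its linear part is generated by symmetric matrices, so it is closed under transposition. By Lemma~\ref{lem:killing}, $\cF_m=0$ for $m\ge4$, and any two elements of $\fl^2$ commute. If $\cF_3=0$, we take $J=0$ and are done.

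\emph{The Jordan structure.}
A form $q\in\cF_3$ defines a commutative product by $\nabla q(x)=x\circ x=x^2$. The operators $L_x=\frac12D^2q(x)$ are symmetric and lie in $\nabla\cF_2$. Let $V=\{z\mid L_z=0\}$ and $J=V^\perp$. Then $J$ is the span of all products. We choose $q$ so that $\dim J$ is maximal.

Write $R\in\fl^2$ as $R(x)=x*x$, with $*$ a commutative product. The relation $[x^2,R]=0$ reads
\begin{equation}\label{eq:comm}
x*x^2=x\circ(x*x).
\end{equation}
Take $R=[L_ax,x^2]=U_xa$, where $U_x=2L_x^2-L_{x^2}$. Since $a$ is arbitrary, \eqref{eq:comm} gives
\[
2L_xL_{x^2}+L_{x^2}L_x=2L_x^3+L_{x^3}.
\]
The right side is symmetric, so $[L_x,L_{x^2}]=0$. This is the Jordan identity.

The same formula shows that $x^2=0$ implies $L_x^3=0$, and hence $x\in V$. So $J$ has no nonzero nilpotent elements. A finite-dimensional real Jordan algebra with this property is semisimple and has a unit $e$ \cite[Chapter IV]{Schafer}. Thus $J$ is Euclidean, and $\Pi=L_e$ is the orthogonal projection onto $J$.

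\emph{The quadratic fields.}
For any $R\in\fl^2$, put $c=e*e$ and substitute $x=e+y$ in \eqref{eq:comm}. The terms of degree $0$, $1$ and $2$ in $y$ give
\begin{align*}
c&=\Pi c,\\
e*y+2\,e*\Pi y&=y\circ c+2\Pi(e*y),\\
e*y^2+2\,y*\Pi y&=\Pi(y*y)+2\,y\circ(e*y).
\end{align*}
Take $y\in J$ and $y\in V$ separately in the second identity. In both cases we obtain $e*y=y\circ c$. The third identity then reads $2\,y*\Pi y-\Pi(y*y)=U_yc$. Put $y=u+z$, with $u\in J$ and $z\in V$, and separate the degrees in $z$. This gives
\begin{equation}\label{eq:R}
u*u=U_uc\in J,\qquad u*z\in J,\qquad z*z\in V .
\end{equation}

\emph{Proof of (i).}
Let $R=\nabla q'$ with $q'\in\cF_3$. For $u'\in J$, we have $(u*z)\cdot u'=(u*u')\cdot z=0$. So $u*z=0$, and $R(u,z)=(U_uc,\,z*z)$. If $z*z$ were not identically zero, then $q+\varepsilon q'$ would have a smaller null space than $q$ for small $\varepsilon\ne0$. This contradicts the choice of $q$, so $R=(U_uc,0)$.

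The Jacobian of $U_uc$ is $2(L_{u\circ c}+[L_u,L_c])$, and it must be symmetric. So $L_c$ commutes with every $L_u$. Its eigenspaces are then ideals, so it is a scalar $\gamma_a$ on each $J_a$. Hence $U_uc=\sum_a\gamma_au_a^2$.

\emph{Proof of (ii).}
Let $A\in\nabla\cF_2$. Apply \eqref{eq:R} to $R=[Ax,x^2]=2\,x\circ Ax-A(x^2)$. For $u\in J$, we get
\[
2\,u\circ Au-A(u^2)=U_uc=2\,u\circ L_cu-L_c(u^2).
\]
The squares span $J$, so $A$ preserves $J$, and hence also $V$. Moreover, $\delta=(A-L_c)|_J$ is a symmetric derivation. The operator $L_{\delta u}=[\delta,L_u]$ is then both symmetric and antisymmetric, so $\delta=0$. Thus $A=L_c\oplus A|_V$. Since every $L_c$ belongs to $\nabla\cF_2$, (ii) follows.
\end{proof}

\end{document}
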